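# Geometric PCA along geodesics: a sharp smoothness threshold for the mean of concentrated images

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Fréchet mean of images for the large deformation (LDDMM) distance, and the PCA of the initial velocities that join this mean to the data. The domain is the torus of dimension $d\ge2$, and the metric has integer Sobolev order $s>d/2+1$. The images are deformations of a Morse function or of a binary shape with smooth boundary.

If the deformations are small in $H^{s+1}$, we prove that the mean is unique and that the usual shooting iteration converges to it geometrically. The mean, the covariance operator and the modes of its simple eigenvalues are then estimated at rate $n^{-1/2}$ from $n$ noiseless images. Given a reference image for denoising, consistency also holds under vanishing noise.

The exponent $s+1$ is sharp. For each $\sigma<1$, deformations that are arbitrarily small in $H^{s+\sigma}$ can produce several means, and can make the procedure inconsistent without any noise.

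*Keywords:* Geometric variability; Principal component analysis; Fréchet mean; Diffeomorphic registration; Atlas estimation.

*AMS classifications:* Primary 62H25; secondary 62H35, 58D05.

## 1 Introduction

The shape variability of a set of images is commonly summarized by registering them to a mean pattern and running a PCA on the registration parameters. Bigot, Gouet and López [BGL12] call this geometric PCA. They prove its consistency under identifiability hypotheses, which they verify for translations. Their conclusion leaves open the case of diffeomorphisms generated by nonstationary vector fields.

That case is the standard one in computational anatomy. The mean pattern, or atlas, is a Fréchet mean for a geodesic distance, and each image is encoded by the initial velocity of a shortest path from the atlas [JDJG04, VMYT04, WBR+07]. Before consistency can be discussed, one has to know whether the atlas and the velocities are uniquely defined.

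On a Riemannian manifold, Karcher's theorem [Kar77] gives uniqueness for data in a small ball. We show that this statement is false for images, and we find its replacement. For deformations of a Morse image or of a smooth binary shape, with a metric of order $s$, uniqueness and consistency hold when the deformations are small in $H^{s+1}$. Both can fail when they are only small in $H^{s+\sigma}$, for any $\sigma<1$.

The extra derivative has a simple origin. Put a ripple of frequency $k$ and $H^s$ norm $b$ on a contour. Reversing the ripple by a normal motion costs about $2b$, while sliding it along the contour by half a wavelength costs about $1/k$. The two motions compete when $bk$ is of order one, and $bk$ is the $H^{s+1}$ norm of the ripple.

### 1.1 PCA in a Hilbert space

Let $K$ and $\hat K$ be covariance operators with decreasing eigenvalues $\kappa_\lambda,\hat\kappa_\lambda$ and unit eigenvectors $e_\lambda,\hat e_\lambda$. Put $\delta_\lambda=\inf_{\lambda'\ne\lambda}|\kappa_\lambda-\kappa_{\lambda'}|$. The inequalities of Weyl and of Davis and Kahan [DK70] give
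$$|\hat\kappa_\lambda-\kappa_\lambda|\le\|\hat K-K\|_{HS},\qquad \delta_\lambda\sin(\hat e_\lambda,e_\lambda)\le2\|\hat K-K\|_{HS}.\tag{1.1}$$
It is therefore enough to estimate covariance operators in the Hilbert–Schmidt norm.

### 1.2 Organization of the paper

Section 2 defines the procedure and reviews earlier work. Section 3 states the results, and Section 4 discusses their scope. The proofs occupy three appendices.

## 2 Geometric PCA along geodesics

### 2.1 Deformable templates

Let $\Omega=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and let $s>d/2+1$ be an integer. The norm of $H^j$ is written $\|\cdot\|_j$. We equip $\mathcal V=H^s(\Omega,\mathbb R^d)$ with
$$\langle u,v\rangle=\int_\Omega Au\cdot v,\qquad A=(1-\Delta)^s,$$
and write $\|\cdot\|=\|\cdot\|_s$. Let $\mathcal G$ be the identity component of the group of $H^s$ diffeomorphisms of $\Omega$. We use the following known facts [EM70, BV17, You10].

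- $\mathcal G$ is a topological group and a Hilbert manifold, with chart $\varphi\mapsto\varphi-\mathrm{id}$. The right-invariant metric $\langle u\circ\varphi^{-1},w\circ\varphi^{-1}\rangle$ is a smooth strong Riemannian metric.
- The flows $\varphi^v_t$ of fields $v\in L^2([0,1],\mathcal V)$ are the paths of finite energy in $\mathcal G$ starting at $\mathrm{id}$. Their energy is $\int_0^1\|v_t\|^2dt$.
- Weak convergence of the fields implies uniform convergence of the flows.

We write $d_{\mathcal G}$ for the Riemannian distance and $\mathrm{Exp}$ for the Riemannian exponential at $\mathrm{id}$.

**Definition 2.1.** *A reference image is a function $f$ on $\Omega$ of one of the following two types, with an associated closed subspace $\mathcal N\subset\mathcal V$.*

*(a) Gray level: $f$ is smooth with nondegenerate critical points, and $\mathcal N=\{\xi:\xi\cdot\nabla f=0\}$.*

*(b) Binary: $f=1_{\{\rho>0\}}$, where $\rho$ is smooth and $\nabla\rho\neq0$ on the nonempty set $S=\{\rho=0\}$. Here $\mathcal N=\{\xi:\xi\cdot\nabla\rho=0\text{ on }S\}$.*

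From now on $f$ is fixed, and $c,C$ denote positive constants depending only on $f,d,s$. Let $P$ be the orthogonal projection of $\mathcal V$ onto $\mathcal N$, and $Q=I-P$. The space $\mathcal N^\perp$ consists of the velocities whose momentum $Av$ is normal to the level sets or to the edge, as in [MTY06]. Set
$$\pi(\varphi)=f\circ\varphi^{-1},\qquad\mathcal O=\pi(\mathcal G),\qquad\mathcal H=\{h\in\mathcal G:f\circ h=f\}.$$
The fibers of $\pi$ are the cosets $\varphi\mathcal H$. For small $r>0$, let
$$\mathcal B_r=\{\varphi:\|\varphi-\mathrm{id}\|_{s+1}\le r\},\qquad\mathcal Y_r=\pi(\mathcal B_r).$$

### 2.2 Registration

For $y,y'\in\mathcal O$, define
$$d_{\mathcal O}^2(y,y')=\min\Big\{\int_0^1\|v_t\|^2dt:\ y\circ(\varphi_1^v)^{-1}=y'\Big\}.\tag{2.1}$$
The minimum is attained, by weak compactness and because $\mathcal H$ is closed in $\mathcal G$ under uniform convergence. Thus $d_{\mathcal O}$ is a distance, and
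$$d_{\mathcal O}(\pi\varphi,\pi\psi)=\min_{h\in\mathcal H}d_{\mathcal G}(\varphi,\psi\circ h).$$
The flow of a minimizer is a geodesic of $\mathcal G$. When the minimizer is unique, we denote it by $v_t(y,y')$ and put $\log_yy'=v_0(y,y')$.

**Definition 2.2** (Geometric PCA). *A Fréchet mean of a random image $Y\in\mathcal O$ is a minimizer $f^*$ over $\mathcal O$ of*
$$F(z)=\mathbb E\,d_{\mathcal O}^2(z,Y).$$
*The geometric PCA of $Y$ is the PCA of $\log_{f^*}Y$ in $\mathcal V$. For a sample, these definitions are applied to the empirical law.*

### 2.3 Earlier work on means and PCA of deformed images

Registration by (2.1), and by its penalized version, is developed in [BMTY05, MTY06, You10]. The PCA of initial velocities goes back to [VMYT04]. The closest analytical work is that of Bruveris and Vialard [BV17], who prove completeness of $\mathcal G$ and deduce existence results for image matching.

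The uniqueness theorems of [Kar77, Afs11] concern smooth Riemannian manifolds, such as spaces of finitely many landmarks. They do not apply to $\mathcal O=\mathcal G/\mathcal H$, because composition is not differentiable in $H^s$. Curvature formulas for smooth shapes appear in [MMM13].

Parametric rates for barycenters in infinite dimension are proved in [LPRS23], under hypotheses such as extendibility of minimizing geodesics. Rates for the PCA of manifold-valued curves are studied in [CH26]. We know of no earlier uniqueness or consistency theorem for the mean in $(\mathcal O,d_{\mathcal O})$.

Inconsistency of Fréchet means caused by additive noise is established in [BC11, DATP17, MHP17]. Our counterexample also comes from alignment in a quotient space. It involves no noise, and its geodesics from the template are all minimizing.

## 3 Consistency of geometric PCA in statistical deformable models

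### 3.1 Case of template registration

**Theorem 3.1.** *There is $r_*>0$ with the following properties.*

*(i) For $y,y'\in\mathcal Y_{r_*}$, the minimizer in (2.1) is unique. If also $z,z'\in\mathcal Y_{r_*}$, then*
$$\sup_{0\le t\le1}\|v_t(y,y')-v_t(z,z')\|\le C\big(d_{\mathcal O}(y,z)+d_{\mathcal O}(y',z')\big).\tag{3.1}$$

*(ii) If $v\in\mathcal N^\perp$ and $\|v\|\le r_*$, then $\log_f\pi(\mathrm{Exp}\,v)$ is defined and equals $v$.*

### 3.2 Case of groupwise registration

The next theorem assumes nothing about the law of the images except its support.

**Theorem 3.2.** *There is $\mu_*>0$ such that the following holds for $\mu\le\mu_*$ and every random image $Y$ with values in $\mathcal Y_\mu$.*

*(i) $Y$ has a unique Fréchet mean $f^*$ in $\mathcal O$. It lies in $\mathcal Y_{C\mu}\subset\mathcal Y_{r_*}$, it satisfies $\mathbb E\log_{f^*}Y=0$, and*
$$F(z)-F(f^*)\ge c\,d_{\mathcal O}^2(z,f^*)\qquad\text{for all }z\in\mathcal O.$$

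*(ii) For every $z\in\mathcal Y_{r_*}$, one has $d_{\mathcal O}(z,f^*)\le C\|\mathbb E\log_zY\|$.*

*(iii) If $Y'\in\mathcal Y_\mu$ has mean $f'$, then $d_{\mathcal O}(f^*,f')\le C\,\mathbb E\,d_{\mathcal O}(Y,Y')$ for every coupling.*

*(iv) Starting from any $z_0\in\mathcal Y_\mu$, the iteration*
$$z_{j+1}=z_j\circ\mathrm{Exp}(\mathbb E\log_{z_j}Y)^{-1}$$
*is well defined, and $d_{\mathcal O}(z_j,f^*)\le C\mu(1-c)^j$.*

Part (i) is the counterpart of the $g$-identifiability assumed in [BGL12]. Part (ii) shows that centering the velocities identifies the template. In particular, consider the deformable model
$$Y=f\circ\mathrm{Exp}(V)^{-1},\qquad V\in\mathcal N^\perp,\qquad\mathbb EV=0.\tag{3.2}$$
If $\|V\|_{s+1}$ is almost surely below a small constant, then $Y\in\mathcal Y_{\mu_*}$ by Lemma A.2. Theorems 3.1(ii) and 3.2(ii) then give $f^*=f$ and $\log_{f^*}Y=V$.

Now let $Y_1,\dots,Y_n$ be independent copies of any $Y\in\mathcal Y_\mu$, and suppose that we observe
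$$X_i=Y_i+\epsilon W_i,$$
where the $W_i$ are identically distributed in $L^2(\Omega)$. Let $\hat Y_i$ be a measurably chosen $L^2$-nearest point to $X_i$ in $\mathcal Y_\mu$. This step uses $f$ as a hypertemplate in the sense of [MMTY08]. When $\epsilon=0$ we have $\hat Y_i=X_i$, and no knowledge of $f$ or $\mu$ is needed.

Let $\hat f$ be the Fréchet mean of the $\hat Y_i$, and put
$$\hat V_i=\log_{\hat f}\hat Y_i,\qquad\hat K_n=\frac1n\sum_{i=1}^n\hat V_i\otimes\hat V_i,\qquad K=\mathbb E\big[\log_{f^*}Y\otimes\log_{f^*}Y\big].$$
By Theorem 3.2(i), $\sum_i\hat V_i=0$.

**Theorem 3.3.** *Let $\mu\le\mu_*$ and $\Delta_n=\frac1n\sum_id_{\mathcal O}(\hat Y_i,Y_i)$. For every $\tau>0$, with probability at least $1-4e^{-\tau}$,*
$$d_{\mathcal O}(\hat f,f^*)+\mu^{-1}\|\hat K_n-K\|_{HS}\le C\Big(\mu\sqrt{\tau/n}+\Delta_n\Big).$$
*Moreover $\Delta_n=0$ if $\epsilon=0$, and $\sup_n\mathbb E\Delta_n\to0$ as $\epsilon\to0$.*

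By (1.1), the eigenvalues, and the modes with $\delta_\lambda>0$, are consistent as $n\to\infty$ and $\epsilon\to0$ in any manner.

**Remark 3.1.** Two parameterizations of the nonstationary case are proposed in [BGL12]: initial velocities and time-dependent fields. Since (3.1) is uniform in $t$, the same proof gives the same rate for the centered covariance of the fields in $L^2([0,1],\mathcal V)$.

### 3.3 Sharpness of the smoothness assumption

**Theorem 3.4.** *Let $f$ be any reference image, and let $0\le\sigma<1$ and $\mu>0$.*

*(i) There are smooth diffeomorphisms $\varphi,\varphi'$, within $\mu$ of $\mathrm{id}$ in $H^{s+\sigma}$, such that the sample $(\pi\varphi,\pi\varphi')$ has at least two Fréchet means.*

*(ii) For every $\delta\in(0,1)$ there is a nonzero $v\in\mathcal N^\perp$, with $\|v\|_{s+\sigma}\le\mu$, that has the following property. In model (3.2) with $V=\pm v$ equally likely, template registration is exact: $\log_fY=V$. Yet for every noiseless sample of any size, every empirical Fréchet mean $\hat f$, and every choice of optimal registrations,*
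$$d_{\mathcal O}(\hat f,f)\ge(1-\delta)\|v\|,\qquad\operatorname{tr}\hat K_n\le\delta^2\,\mathbb E\|V\|^2.$$

## 4 Conclusion and discussion

For concentrated deformations of a reference image, geometric PCA along geodesics is well defined and consistent once the deformations are controlled with one more derivative than the metric measures. With less control, the atlas may absorb the fine structure of one image, and the PCA may then report almost none of the variance of the generating model. The order of the metric should therefore be chosen with the smoothness of the population in mind.

Like Karcher's theorem, the positive results are local, and we have not made $\mu_*$ explicit. We do not treat a fixed noise level or the penalized form of (2.1).

## A Preliminary technical results

We say that $\varphi$ is *near* $\mathrm{id}$ if $\|\varphi-\mathrm{id}\|$ is below a sufficiently small constant. The spaces $H^{s-1}$ and $H^s$ are algebras, so they act by multiplication on their duals. We shall often use
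$$|\langle u,w\rangle|\le\|u\|_{s+1}\|w\|_{s-1}.$$

The proofs of Theorems 3.1 and 3.2 rest on two properties of the reference image, established in Appendix C.

**(P1)** $P$ is bounded on $H^{s+1}$.

**(P2)** There is a map $\xi\mapsto h_\xi=\mathrm{id}+\xi+q(\xi)$ from a neighborhood of $0$ in $\mathcal N$ to $\mathcal H$, with $q(0)=0$, such that:

- $q$ is $Cr$-Lipschitz in $\mathcal V$ on $\{\|\xi\|\le r\}$;
- $\|q(\xi)\|_{s+1}\le C\|\xi\|_{s+1}^2$ when $\|\xi\|_{s+1}$ is small;
- every $g\in\mathcal H$ near $\mathrm{id}$ equals $h_\xi$ for some $\xi$ with $\|\xi\|\le2\|g-\mathrm{id}\|$.

**Lemma A.1.** *Let $g,g'$ be near $\mathrm{id}$. Then $c\|u\|_j\le\|u\circ g\|_j\le C\|u\|_j$ for $0\le j\le s$, and also for $j=s+1$ if $\|g-\mathrm{id}\|_{s+1}$ is small. Moreover,*
$$\|u\circ g-u\circ g'\|_j\le C\|u\|_{j+1}\|g-g'\|,\qquad j=s-1,s,\tag{A.1}$$
$$\|u\circ g-u-Du\,(g-\mathrm{id})\|_{s-1}\le C\|u\|_{s+1}\|g-\mathrm{id}\|^2,\tag{A.2}$$
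$$\|u\circ g-u\|\le C\big(\|u\|_{s+1}\|g-\mathrm{id}\|_\infty+\|u\|\,\|g-\mathrm{id}\|\big).\tag{A.3}$$

*Proof.* The first assertion is the standard composition estimate [IKT13, BV17]. Taylor's formula along segments then gives (A.1) and (A.2).

For (A.3), we show by induction on $j\le s$ that
$$\|u\circ g-u\|_j\le C\big(\|u\|_{j+1}\|g-\mathrm{id}\|_\infty+\|u\|_j\|g-\mathrm{id}\|\big).$$
The case $j=0$ is Taylor's formula. The induction step follows from
$$D(u\circ g-u)=(Du\circ g-Du)+(Du\circ g)\,D(g-\mathrm{id})$$
and the product rule $H^{j-1}\cdot H^{s-1}\subset H^{j-1}$. $\square$

We next recall the local geometry of a strong Riemannian metric [Lan99]. Small $d_{\mathcal G}$-balls around $\mathrm{id}$ consist of maps near $\mathrm{id}$. For $\varphi,\psi$ near $\mathrm{id}$, the distance $d_{\mathcal G}(\varphi,\psi)$ is comparable to $\|\varphi-\psi\|$, and there is a unique minimizing geodesic $\gamma_t(\varphi,\psi)$. This geodesic and $E=\frac12d_{\mathcal G}^2$ are smooth in their arguments.

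Put $w_t(\varphi,\psi)=\dot\gamma_t\circ\gamma_t^{-1}$. Define $\Gamma(\varphi,\psi)\in\mathcal V$ by the first variation formula
$$\langle\Gamma(\varphi,\psi),\zeta\rangle=-\partial_\varphi E(\varphi,\psi)\zeta=\langle w_0(\varphi,\psi),\zeta\circ\varphi^{-1}\rangle.\tag{A.4}$$
Then
$$\Gamma(\varphi,\psi)=\psi-\varphi+R(\varphi,\psi),\tag{A.5}$$
where $R$ and its derivative vanish at $(\mathrm{id},\mathrm{id})$. Hence $R$ is $Cr$-Lipschitz on the ball of radius $r$. For $\varphi,\psi,\nu$ near $\mathrm{id}$, it follows that
$$\tfrac38\|\nu-\varphi\|^2\le E(\nu,\psi)-E(\varphi,\psi)+\langle\Gamma(\varphi,\psi),\nu-\varphi\rangle\le\tfrac58\|\nu-\varphi\|^2.\tag{A.6}$$

**Lemma A.2.** *For small $r$ and $\varphi,\psi\in\mathcal B_r$,*
$$\|R(\varphi,\psi)\|_{s+1}\le Cr^2,\qquad\|\Gamma(\varphi,\psi)\|_{s+1}+\|w_t(\varphi,\psi)\|_{s+1}\le Cr.$$
*If also $\varphi',\psi'$ are near $\mathrm{id}$, then*
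$$\|w_t(\varphi,\psi)-w_t(\varphi',\psi')\|\le C(\|\varphi-\varphi'\|+\|\psi-\psi'\|).\tag{A.7}$$
*Finally, $\mathrm{Exp}\,v\in\mathcal B_{Cr}$ if $\|v\|_{s+1}\le r$.*

*Proof.* We use the translation argument of Ebin and Marsden [EM70]. Let $T$ be an $L$-Lipschitz map from a ball around $0$ in a power of $\mathcal V$ to $\mathcal V$. If $T(0)=0$ and $T$ commutes with translations, difference quotients give
$$\|T(u)\|_{s+1}\le L\|u\|_{s+1}.\tag{A.8}$$

Conjugation by a translation is an isometry of $\mathcal G$, and it translates the displacement $\varphi-\mathrm{id}$. Therefore (A.8) applies to $R$, $\Gamma$, $\gamma_t-\mathrm{id}$, $\dot\gamma_t$ and $\mathrm{Exp}-\mathrm{id}$. With Lemma A.1, this gives all the $H^{s+1}$ bounds. For (A.7), apply (A.1) to
$$(w_t-w_t')\circ\gamma_t'=(w_t\circ\gamma_t'-w_t\circ\gamma_t)+(\dot\gamma_t-\dot\gamma_t').\qquad\square$$

**Definition A.1.** *A pair $(m,\psi)$ is $r$-regular if $m,\psi\in\mathcal B_r$ and $\langle\Gamma(m,\psi),Dm\,\xi\rangle=0$ for all $\xi\in\mathcal N$.*

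The next estimate is the central one. It says that $\Gamma$ is constant to second order along every nearby fiber, even a rough one.

**Lemma A.3.** *Let $(m,\psi)$ be $r$-regular with $r$ small. If $\nu,\nu'$ are near $\mathrm{id}$ and $\pi\nu=\pi\nu'$, then*
$$|\langle\Gamma(m,\psi),\nu'-\nu\rangle|\le Cr\big(\|\nu-m\|+\|\nu'-m\|\big)^2.$$

*Proof.* Write $\nu'=\nu\circ g$ with $g\in\mathcal H$, so that $g$ is near $\mathrm{id}$. Put $u=\nu-m$ and $e=\|\nu-m\|+\|\nu'-m\|$.

The identity $m\circ g-m=(\nu'-m)-u\circ g$ gives $\|m\circ g-m\|\le Ce$. Applying (A.1) to $m-\mathrm{id}$ gives $\|m\circ g-m\|\ge(1-Cr)\|g-\mathrm{id}\|$. Hence $\|g-\mathrm{id}\|\le Ce$. By (P2), $g=h_\xi$ with $\|q(\xi)\|\le Ce^2$. Now
$$\nu'-\nu=Dm\,\xi+Dm\,q(\xi)+\big[m\circ g-m-Dm\,(g-\mathrm{id})\big]+\big[u\circ g-u\big].$$
The first term is orthogonal to $\Gamma$. By (A.1) and (A.2), the other three have $H^{s-1}$ norm at most $Ce^2$. Since $\|\Gamma\|_{s+1}\le Cr$, the lemma follows. $\square$

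We now construct regular pairs. For $m=\mathrm{id}+u$, $\xi\in\mathcal N$ and $\psi=\varphi\circ h_\xi$, define $Z\in\mathcal V$ by
$$\langle Z,\zeta\rangle=\langle\Gamma(m,\psi),Dm\,\zeta\rangle.$$
By (A.5), $Z=\xi-u+N$, where
$$N=(\varphi-\mathrm{id})\circ h_\xi+q(\xi)+R(m,\psi)+A^{-1}\big(Du^{T}A\Gamma(m,\psi)\big).$$

**Lemma A.4.** *If $u$, $\xi$ and $\varphi-\mathrm{id}$ have $H^{s+1}$ norms at most a small $\varrho$, then*
$$\|N\|_{s+1}\le C\big(\|\varphi-\mathrm{id}\|_{s+1}+\varrho^2\big).\tag{A.9}$$
*For small $r$ and $m,\varphi\in\mathcal B_r$, there is $\xi=\xi(m,\varphi)\in\mathcal N$ with*
$$\xi=P(u-N),\qquad\|\xi\|_{s+1}\le Cr.\tag{A.10}$$
*It depends continuously on $(m,\varphi)$ in the topology of $\mathcal V$, and $(m,\varphi\circ h_\xi)$ is $Cr$-regular.*

*Proof.* The product rules give
$$\|A^{-1}(Du^TA\Gamma)\|_{s+1}\le C\|u\|\,\|\Gamma\|_{s+1},\qquad\|A^{-1}(Du^TA\Gamma)\|\le C\|u\|_{s+1}\|\Gamma\|.$$
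The first bound, (P2) and Lemmas A.1 and A.2 prove (A.9). For two triples as in the statement, we also obtain
$$\|N-N'\|\le C\varrho\big(\|\xi-\xi'\|+\|u-u'\|\big)+C\|\varphi-\varphi'\|.\tag{A.11}$$
Here we use (A.1) for the first term of $N$ and for $\psi-\psi'$. For the last term of $N$, the first product bound controls the variation of $u$ and the second controls that of $\Gamma$.

The set $\{\xi\in\mathcal N:\|\xi\|_{s+1}\le Mr\}$ is closed in $\mathcal V$. By (P1) and (A.9), the map $\xi\mapsto P(u-N)$ sends it to itself if $M$ is a large constant and $r$ is small. By (A.11), this map is a contraction in $\mathcal V$ and is continuous in the parameters. Its fixed point satisfies $PZ=0$, which is the orthogonality in Definition A.1. $\square$

**Lemma A.5.** *There is $r_1>0$ such that the following holds for every $r$-regular pair $(m,\psi)$ with $r\le r_1$. The registration of $\pi m$ to $\pi\psi$ is unique and is given by $w_t(m,\psi)$. Moreover, if $d_{\mathcal G}(m,\nu)=d_{\mathcal O}(\pi m,\pi\nu)\le r_1$, then*
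$$d_{\mathcal O}^2(\pi\nu,\pi\psi)\ge d_{\mathcal O}^2(\pi m,\pi\psi)-2\langle\Gamma(m,\psi),\nu-m\rangle+c\|\nu-m\|^2.\tag{A.12}$$

*Proof.* Let $\nu'$ be any point of $\nu\mathcal H$ closest to $\psi$. Since $d_{\mathcal G}(\nu',\psi)\le d_{\mathcal G}(\nu,\psi)\le Cr_1$, it is near $\mathrm{id}$. Since $\nu$ is a point of that fiber closest to $m$, we have $\|\nu-m\|\le C\|\nu'-m\|$. Then (A.6) and Lemma A.3 give
$$E(\nu',\psi)\ge E(m,\psi)-\langle\Gamma,\nu-m\rangle+\tfrac14\|\nu'-m\|^2.\tag{A.13}$$

Taking $\nu=m$ shows that $m$ is the only point of its fiber closest to $\psi$. In particular $d_{\mathcal O}(\pi m,\pi\psi)=d_{\mathcal G}(m,\psi)$, and (A.12) follows from (A.13).

If $v$ is an optimal field, then $(\varphi_1^v)^{-1}\circ\psi$ is a point of $m\mathcal H$ closest to $\psi$, so it equals $m$. Hence $\varphi_t^v\circ m=\gamma_t(m,\psi)$, which proves uniqueness. $\square$

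## B Proofs of main results

### B.1 Proof of Theorem 3.1

(i) Uniqueness follows from Lemmas A.4 and A.5. For (3.1), represent $(y,y')$ and $(z,z')$ by $r$-regular pairs $(m,\psi)$ and $(m_1,\psi_1)$, with $r=Cr_*$. Put $\delta=d_{\mathcal O}(y,z)+d_{\mathcal O}(y',z')$.

Choose $g\in\mathcal H$ so that $\psi'=\psi_1\circ g$ is closest to $\psi$, and put $m'=m_1\circ g$. Let $\nu$ be a point of $m_1\mathcal H$ closest to $m$. All these maps are within $Cr$ of $\mathrm{id}$ in $\mathcal V$, and
$$\|\psi'-\psi\|+\|\nu-m\|\le C\delta.$$

Write $a=\|m'-m\|$, $\Gamma=\Gamma(m,\psi)$ and $\Gamma'=\Gamma(m',\psi')$. By right invariance,
$$\langle\Gamma',m'-\nu\rangle=\langle\Gamma(m_1,\psi_1),m_1-\nu\circ g^{-1}\rangle.$$
Applying Lemma A.3 to each of the two regular pairs yields
$$|\langle\Gamma-\Gamma',m'-\nu\rangle|\le Cr(a+\delta)^2.$$
By (A.5), $\Gamma-\Gamma'=m'-m+O(\delta+ra)$ in $\mathcal V$. Also $m'-\nu=m'-m+O(\delta)$. Therefore
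$$a^2\le Cra^2+Ca\delta+C\delta^2,$$
and so $a\le C\delta$ when $r_*$ is small. Since $w_t(m_1,\psi_1)=w_t(m',\psi')$, inequality (A.7) gives (3.1).

(ii) By (A.4), $\Gamma(\mathrm{id},\mathrm{Exp}\,v)=v$. A point $g\in\mathcal H$ closest to $\mathrm{Exp}\,v$ is near $\mathrm{id}$, so $g=h_\xi$. Since $v\in\mathcal N^\perp$,
$$|\langle v,g-\mathrm{id}\rangle|=|\langle v,q(\xi)\rangle|\le C\|v\|\,\|g-\mathrm{id}\|^2.$$
By (A.6), $g=\mathrm{id}$ when $\|v\|$ is small. We conclude as in Lemma A.5. $\square$

### B.2 Proof of Theorem 3.2

*Step 1: a lower bound for $F$.* We claim that, for $z\in\mathcal Y_{r_*}$, $z'\in\mathcal O$ and $t=d_{\mathcal O}(z,z')$,
$$F(z')\ge F(z)-Ct\,\|\mathbb E\log_zY\|+ct^2.\tag{B.1}$$
We may assume $r_*$ so small that $d_{\mathcal O}(z,Y)\le r_1/4$. If $t\ge r_1$, the triangle inequality gives $F(z')-F(z)\ge t^2/2$.

If $t\le r_1$, write $z=\pi m$ with $m\in\mathcal B_{r_*}$. Let $\nu$ be a representative of $z'$ closest to $m$. For each value of $Y$, Lemma A.4 provides a regular pair $(m,\psi)$ with $\pi\psi=Y$. By (A.4),
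$$\langle\Gamma(m,\psi),\nu-m\rangle=\langle\log_zY,(\nu-m)\circ m^{-1}\rangle.$$
Taking expectations in (A.12) proves (B.1).

*Step 2: a centered template.* The set $\mathcal B_\mu$ is compact in the topology of $\mathcal V$, and $\pi$ is continuous. Using a Borel section, we can thus write $Y=\pi\Phi$ with $\Phi\in\mathcal B_\mu$.

On the convex set $\{u\in\mathcal N^\perp:\|u\|_{s+1}\le M\mu\}$, which is compact in $\mathcal V$, consider the map $u\mapsto Q\,\mathbb EN$. Here $N$ is evaluated at $m=\mathrm{id}+u$, $\varphi=\Phi$ and $\xi=\xi(m,\Phi)$. The map is continuous by Lemma A.4 and (A.11). By (P1) and (A.9),
$$\|Q\,\mathbb EN\|_{s+1}\le C(\mu+M^2\mu^2)\le M\mu,$$
if $M$ is a large constant and $\mu_*$ is small. Schauder's theorem gives a fixed point $u$.

At this point $Q\,\mathbb EZ=0$ and $PZ=0$, so $\mathbb EZ=0$. Multiplication by $Dm$ is invertible on $\mathcal V$, hence $\mathbb E\Gamma(m,\psi)=0$. By (A.4), the image $f^*=\pi m\in\mathcal Y_{M\mu}$ satisfies $\mathbb E\log_{f^*}Y=0$.

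*Step 3: parts (i)–(iii).* Taking $z=f^*$ in (B.1) proves (i). Taking $z'=f^*$ proves (ii). For (iii), apply (ii) with $z=f'$, and use (3.1) in the identity
$$\mathbb E\log_{f'}Y=\mathbb E(\log_{f'}Y-\log_{f'}Y').$$

*Step 4: part (iv).* Let $r=M'\mu$ and $z\in\mathcal Y_r$. Lemma A.4 gives a representative $m=\mathrm{id}+u$ of $z$ such that $(\mathrm{id},m)$ is $Cr$-regular. Then $Pu=-PR(\mathrm{id},m)$, so $\|Pu\|_{s+1}\le Cr^2$. By (A.9) and (A.10), the map $\psi=\Phi\circ h_{\xi(m,\Phi)}$ satisfies
$$\|\psi-\mathrm{id}\|_{s+1}\le C(\mu+r^2).$$

The next iterate is $z^+=\pi m^+$, where $m^+=\exp_m(\mathbb E\dot\gamma_0(m,\psi))$ and $\exp_m$ is the Riemannian exponential at $m$. The remainders
$$\dot\gamma_0(m,\psi)-(\psi-m)\qquad\text{and}\qquad\exp_m(w)-m-w$$
vanish to second order at the origin of the chart and commute with translations. By (A.8), $\|m^+-\mathbb E\psi\|_{s+1}\le Cr^2$. Hence $m^+\in\mathcal B_r$ if $M'$ is a large constant and $\mu_*$ is small. The iteration therefore stays in $\mathcal Y_r\subset\mathcal Y_{r_*}$.

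In the chart, the metric at $m$ is an operator $I+O(r)$ on $\mathcal V$, and it maps $\dot\gamma_0$ to $\Gamma$. Thus $m^+-m=\mathbb E\Gamma+O(r\|\mathbb E\Gamma\|)$. The upper bound in (A.6) gives
$$F(z^+)\le2\,\mathbb EE(m^+,\psi)\le F(z)-c\|\mathbb E\log_zY\|^2.$$
By (B.1), $F(z)-F(f^*)\le C\|\mathbb E\log_zY\|^2$. So $F(z_j)-F(f^*)$ decreases geometrically from an initial value at most $C\mu^2$. Part (i) now gives (iv). $\square$

### B.3 Proof of Theorem 3.3

Let $V_i=\log_{f^*}Y_i$. These variables are independent, centered and bounded by $C\mu$. The $\hat V_i$ are also bounded by $C\mu$. Theorem 3.2(ii), applied to the empirical law of the $\hat Y_i$ with $z=f^*$, and (3.1) give
$$d_{\mathcal O}(\hat f,f^*)\le C\Big(\Big\|\frac1n\sum_iV_i\Big\|+\Delta_n\Big).$$
By (3.1) again,
$$\Big\|\hat K_n-\frac1n\sum_iV_i\otimes V_i\Big\|_{HS}\le\frac{C\mu}n\sum_i\|\hat V_i-V_i\|\le C\mu\big(d_{\mathcal O}(\hat f,f^*)+\Delta_n\big).$$

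In a Hilbert space, the average of $n$ independent centered variables bounded by $b$ has norm at most $b\sqrt{2\tau/n}$, with probability at least $1-2e^{-\tau}$ [Pin94]. Applying this to $V_i$ and to $V_i\otimes V_i-K$ proves the stated inequality.

The space $(\mathcal Y_\mu,d_{\mathcal O})$ is compact and injects continuously into $L^2(\Omega)$. Hence
$$\omega(t)=\sup\{d_{\mathcal O}(y,y'):y,y'\in\mathcal Y_\mu,\ \|y-y'\|_{L^2}\le t\}$$
is bounded and tends to $0$ with $t$. Since $\|\hat Y_i-Y_i\|_{L^2}\le2\epsilon\|W_i\|_{L^2}$, we have $\mathbb E\Delta_n\le\mathbb E\,\omega(2\epsilon\|W_1\|_{L^2})$. This tends to $0$ by dominated convergence. $\square$

### B.4 Proof of Theorem 3.4

*The ripples.* Choose a chart $x=(x',x_d)$ in which $f$ equals a constant plus $x_d$ in case (a), or $1_{\{x_d>0\}}$ in case (b). Changes of chart are smooth maps of $H^s$. They therefore affect the local $H^s$ distances between maps near $\mathrm{id}$ only by constant factors.

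Take $\chi\in C_c^\infty(\mathbb R^{d-1})$ with small support and equal to $1$ near $0$. Take $\beta\in C_c^\infty(\mathbb R)$ with $\beta(0)=1$. For $\theta\in[0,2\pi]$, put
$$\varphi_\theta(x)=x+a\,\chi(x')\beta(kx_d)\cos(kx_1+\theta)\,\mathbf e_d,\qquad a=Lk^{-s-1/2},$$
and extend $\varphi_\theta$ by the identity. We first choose $L$ large, and then let $k\to\infty$. Constants written $c,C,C_j$ are independent of both, while $O$ and $o$ terms may depend on $L$.

For $j=0,s,s+1$, we have $\|\varphi_\theta-\mathrm{id}\|_j\le CLk^{j-s-1}$. By interpolation,
$$\|\varphi_\theta-\mathrm{id}\|_{s+\sigma}\le CLk^{\sigma-1}\to0.\tag{B.2}$$

Let $y_\theta=\pi\varphi_\theta$. Let $h$ be the flow at time $-\theta/k$ of a fixed cutoff of $\partial_1$, equal to $\partial_1$ around the support of the ripple. Then $h\in\mathcal H$, and in the chart
$$\varphi_\theta\circ h-\varphi_0=(h-\mathrm{id})+a\big[\chi(x'-\theta\mathbf e_1/k)-\chi(x')\big]\beta(kx_d)\cos(kx_1)\,\mathbf e_d.$$
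This has $H^s$ norm at most $C/k+CL/k^2$. For large $k$, therefore,
$$d_{\mathcal O}(y_0,y_\theta)\le C_1/k.\tag{B.3}$$

*Part (i).* Suppose that, for every $\theta$, the registration of $y_0$ to $y_\theta$ is unique. Let $\psi_\theta$ be its flow at time $1$. Weak limits of optimal fields are optimal for the limiting value of $\theta$. Hence $\theta\mapsto\psi_\theta$ is continuous in the uniform norm. Also $\psi_0=\psi_{2\pi}=\mathrm{id}$.

In the chart, put $b=\psi_\theta\circ\varphi_0-\varphi_0$. By (B.3), its local $H^s$ norm is at most $C/k$. We have $\psi_\theta\circ\varphi_0=\varphi_\theta\circ g$ with $g\in\mathcal H$ near $\mathrm{id}$, and $g$ preserves $\{x_d=0\}$. On this hyperplane, near $0$, it follows that
$$b_d=a\big[\cos(kx_1+kb_1+\theta)-\cos(kx_1)\big].\tag{B.4}$$

The function $kb_1$ has $C^1$ norm at most $C$. We can thus fix a smooth probability density $p(x')$, independent of $L$ and $k$, supported where (B.4) holds and where $|kb_1(x',0)-kb_1(0)|\le1$. By (B.4) and one integration by parts,
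$$J:=\int b_d\,p\,e^{-ikx_1}dx'=\frac a2\Big[\int\big(e^{i(kb_1+\theta)}-1\big)p\,dx'+O(1/k)\Big].$$

The continuous function $\theta\mapsto\theta+kb_1(0)$ goes from $0$ to $2\pi$, so it takes the value $\pi$. For that $\theta$, the last integral has real part at most $-1$. Thus $|J|\ge a/3$ for large $k$. On the other hand, the trace theorem gives
$$|J|\le\frac Ck\,\|p\,e^{-ikx_1}\|_{H^{1/2-s}(\mathbb R^{d-1})}\le C_2k^{-s-1/2}.$$
This is a contradiction when $L>3C_2$.

So for some $\theta$ there are two distinct optimal fields $v,v'$. By the triangle inequality, each midpoint image is a Fréchet mean of $(y_0,y_\theta)$. Suppose that the two midpoints were equal. Following $v$ until time $1/2$ and $v'$ afterwards would then be optimal, and hence geodesic. Uniqueness for the geodesic equation and right invariance would force $v=v'$. The two means are therefore distinct, and (B.2) completes the proof of (i).

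*Part (ii).* In the coordinates of $\Omega$, put
$$u=\varphi_0-\mathrm{id},\qquad v=Qu,\qquad\xi=-Pu.$$
By (P1) and interpolation, $\|v\|_{s+\sigma}\le CLk^{\sigma-1}$. The fields $u$ and $v$ have the same normal trace on $\{x_d=0\}$. This trace is $a\chi\cos(kx_1)+O(k^{-2})$ in $H^{s-1/2}$. Testing it against $p\,e^{-ikx_1}$ gives
$$\|v\|\ge cL/k.\tag{B.5}$$

The sequence $ku$ is bounded in $\mathcal V$ and tends to $0$ in $L^2$. Hence $k\xi\to0$ weakly in $\mathcal V$, and $k\|\xi\|_\infty\to0$ by compact embedding. In $\mathcal V$, we also have
$$\varphi_\pi-\mathrm{id}=-u+O(k^{-2}),\qquad h_{\pm\xi}=\mathrm{id}\pm\xi+O(k^{-2}),\qquad\mathrm{Exp}(\pm v)=\mathrm{id}\pm v+O(k^{-2}).$$
By (A.3), it follows that
$$\|\varphi_0\circ h_\xi-\mathrm{Exp}\,v\|+\|\varphi_\pi\circ h_{-\xi}-\mathrm{Exp}(-v)\|=o(1/k).$$
Let $Y_\pm=\pi(\mathrm{Exp}(\pm v))$. By (B.3) and (B.5), if $L$ and then $k$ are large,
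$$d_{\mathcal O}(Y_+,Y_-)\le2C_1/k\le\delta\|v\|.$$

Theorem 3.1(ii) gives $\log_fY_\pm=\pm v$, so $d_{\mathcal O}(f,Y_\pm)=\|v\|$. Comparing any empirical mean $\hat f$ with the candidate $Y_1$, we get
$$\operatorname{tr}\hat K_n=\frac1n\sum_id_{\mathcal O}^2(\hat f,Y_i)\le\delta^2\|v\|^2.$$
In particular some $Y_i$ lies within $\delta\|v\|$ of $\hat f$. Therefore $d_{\mathcal O}(\hat f,f)\ge(1-\delta)\|v\|$. $\square$

## C Technical results for reference images

### C.1 Proof of (P1)

Let $u\in H^{s+1}$ and $\xi=Pu$. By the closed graph theorem, it suffices to show that $\xi\in H^{s+1}$ near each point of $\Omega$.

*Reduction to constant coefficients.* In suitable local coordinates $x$ and a smooth orthonormal frame, the constraint defining $\mathcal N$ takes one of four forms:

1. no constraint;
2. $\zeta_d=0$;
3. $\zeta_d=0$ on $\{x_d=0\}$;
4. $x\cdot\zeta=0$.

The last form occurs at a critical point, where we use $\nabla f$ as coordinates and keep the standard frame. Let $\mathcal N_0\subset H^s(\mathbb R^d,\mathbb R^d)$ be the corresponding model space.

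In these coordinates, the inner product is given by a differential operator $\tilde A$ with scalar principal symbol. On a small ball, write $\tilde A=A_0+A_1+A_2$, where:

- $A_0$ has symbol $(1+|B\eta|^2)^s$, with $B$ a constant invertible matrix;
- $A_1=\sum_{|\alpha|=|\beta|=s}\partial^\alpha c_{\alpha\beta}\partial^\beta$, with $c_{\alpha\beta}\in C_c^\infty$ and $\sup|c_{\alpha\beta}|\le\delta$;
- $A_2$ has order at most $2s-1$.

The number $\delta$ tends to $0$ with the radius of the ball.

Let $\chi$ be a cutoff supported in the ball. For $\zeta\in\mathcal N_0$ we have $\chi\zeta\in\mathcal N$, so $\langle\xi-u,\chi\zeta\rangle=0$. It follows that $(A_0+A_1)(\chi\xi)-G$ annihilates $\mathcal N_0$, where
$$G=\chi\tilde Au+[\tilde A,\chi]\xi-A_2(\chi\xi)\in H^{1-s}.$$
Let $P_0$ be the $A_0$-orthogonal projection onto $\mathcal N_0$, and put $T=P_0A_0^{-1}A_1$. Then
$$(I+T)(\chi\xi)=P_0A_0^{-1}G.$$
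If $P_0$ is bounded on $H^{s+1}$, we have
$$\|T\zeta\|_s\le C\delta\|\zeta\|_s,\qquad\|T\zeta\|_{s+1}\le C\delta\|\zeta\|_{s+1}+C_\delta\|\zeta\|_s.$$
For small $\delta$, the Neumann series of $(I+T)^{-1}$ converges in both spaces, so $\chi\xi\in H^{s+1}$.

It remains to bound $P_0$. In forms 1 and 2 it is a constant matrix. For the other forms, take $u\in H^{s+1}(\mathbb R^d,\mathbb R^d)$ and put
$$v=u-P_0u,\qquad w(\eta)=(1+|B\eta|^2)^{-s},\qquad\langle\eta\rangle^2=1+|\eta|^2.$$

*Form 3.* Here
$$\hat v(\eta)=w(\eta)\,\frac{\int\hat u_d\,d\eta_d}{\int w\,d\eta_d}\,\mathbf e_d.$$
We have $\int w\,d\eta_d\asymp\langle\eta'\rangle^{1-2s}$ and $\int\langle\eta\rangle^{2s+2}w^2d\eta_d\asymp\langle\eta'\rangle^{3-2s}$. Hence $\|v\|_{s+1}$ is bounded by a multiple of the $H^{s+1/2}$ norm of the trace of $u_d$, and so by $C\|u\|_{s+1}$.

*Form 4.* The constraint reads $\operatorname{div}\hat\zeta=0$. The field $\hat v/w$ annihilates all divergence-free test fields, so $\hat v=w\nabla a$ for some $a\in H^1_{\rm loc}$. Moreover,
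$$\operatorname{div}(w\nabla a)=\operatorname{div}\hat u,\qquad\int w|\nabla a|^2\le C\|u\|_s^2.$$
Normalize $a$ to have mean zero on the unit ball. Poincaré's inequality on that ball and Hardy's inequality along rays give
$$\int w\langle\eta\rangle^{-2}|a|^2\le C\int w|\nabla a|^2.\tag{C.1}$$
Hardy's inequality applies because the radial weight has exponent $d-1-2s<1$.

Let $\ell(\eta)=\vartheta(\langle\eta\rangle^2)$, where $\vartheta(t)=t/(1+\varepsilon t)$. Since $0<\vartheta'\le1$ and $\vartheta''\le0$,
$$-\tfrac12\operatorname{div}(w\nabla\ell)\ge-\vartheta'\operatorname{div}(w\eta)\ge(2s-d)\vartheta'w-Cw\langle\eta\rangle^{-2}.$$
Test the equation against $\ell\bar a$. For fixed $\varepsilon>0$, (C.1) justifies removing a cutoff at infinity. We obtain
$$\int\ell w|\nabla a|^2-\frac12\int|a|^2\operatorname{div}(w\nabla\ell)=\operatorname{Re}\int\hat u\cdot\big(\ell\nabla\bar a+2\vartheta'\bar a\,\eta\big).$$

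The quantity $I_\varepsilon=\int\ell w|\nabla a|^2+\int\vartheta'w|a|^2$ is finite. Since $2s>d$, the last two displays, (C.1) and the Cauchy–Schwarz inequality give
$$I_\varepsilon\le C\|u\|_s^2+C\|u\|_{s+1}I_\varepsilon^{1/2}.$$
Letting $\varepsilon\to0$ yields $\int\langle\eta\rangle^2w|\nabla a|^2\le C\|u\|_{s+1}^2$. This is the required bound on $\|v\|_{s+1}$. $\square$

### C.2 Proof of (P2)

We construct a closed subspace $\mathcal W\subset\mathcal V$ containing $\mathcal N$, and a map $\Theta(w)=w+\mathcal R(w)$ from a neighborhood of $0$ in $\mathcal W$ to $\mathcal W$, with two properties:

- $\mathcal R$ is smooth and vanishes to second order at $0$, both in $H^s$ and in $H^{s+1}$;
- for small $w\in\mathcal V$, $\mathrm{id}+w\in\mathcal H$ if and only if $w\in\mathcal W$ and $\Theta(w)\in\mathcal N$.

The inverse function theorem in the two spaces then gives (P2), with $h_\xi=\mathrm{id}+\Theta^{-1}(\xi)$.

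*Binary images.* Take $\mathcal W=\mathcal V$ and a smooth field $\mathbf n$ with $\mathbf n\cdot\nabla\rho=1$ on $S$. Put
$$\mathcal R(w)=\big(\rho(\cdot+w)-\rho-\nabla\rho\cdot w\big)\mathbf n.$$
On $S$, we have $\nabla\rho\cdot\Theta(w)=\rho(\cdot+w)$. A diffeomorphism near $\mathrm{id}$ preserves $f$ exactly when it maps $S$ into $S$, so both properties hold.

*Gray-level images.* Let $\mathcal W$ consist of the fields vanishing at the critical points of $f$. It contains $\mathcal N$ by nondegeneracy, and the elements of $\mathcal H$ near $\mathrm{id}$ fix these points.

We claim that there is a bilinear operator $\mathcal D$, defined on scalar functions vanishing at the critical points, such that
$$\nabla f\cdot\mathcal D(a,b)=ab,\qquad\|\mathcal D(a,b)\|_r\le C\|a\|_r\|b\|_r\quad(r=s,s+1).\tag{C.2}$$
Granting this, write
$$f(x+w)-f(x)-\nabla f\cdot w=\sum_{i,j}\beta_{ij}(x,w)w_iw_j$$
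with smooth $\beta_{ij}$, and put $\mathcal R(w)=\sum_{i,j}\beta_{ij}(\cdot,w)\mathcal D(w_i,w_j)$. Then $\nabla f\cdot\Theta(w)=f(\cdot+w)-f$. The function $\nabla f\cdot\mathcal R(w)$ vanishes to second order at each critical point, so $\mathcal R(w)\in\mathcal W$. Both properties follow.

We prove (C.2) with a partition of unity. Away from the critical points, use $ab\,\nabla f/|\nabla f|^2$. On a small ball $U$ around a critical point $0$, we have $x=M(x)\nabla f(x)$ for a smooth matrix $M$. It therefore suffices to write $ab=x\cdot g$ on $U$, with $g$ bilinear in $(a,b)$ and bounded in $H^r$. We adapt Bony's paraproduct decomposition [BCD11].

Let $a^j$, for $j\ge0$, be the smooth truncation of $a$ at frequency $2^j$, and let $a^{-1}=0$. Put $\tilde a^j=a^j-a^j(0)$, and define $\tilde b^j$ in the same way. Since $a(0)=b(0)=0$,
$$ab=\sum_{j\ge0}\tilde a^j(\tilde b^j-\tilde b^{j-1})+\sum_{j\ge0}\tilde b^{j-1}(\tilde a^j-\tilde a^{j-1}).$$
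The two sums are treated alike. For the first, put
$$\alpha_j(x)=\int_0^1\nabla a^j(tx)\,dt,\qquad b_j=b^j-b^{j-1}.$$
Then $\tilde a^j=x\cdot\alpha_j$, and the first sum equals $x\cdot\big(\sum_j\alpha_jb_j-\sum_j\alpha_jb_j(0)\big)$.

Let $\varepsilon_j=2^{jr}\|b_j\|_0$, so that $\sum_j\varepsilon_j^2\le C\|b\|_r^2$. Bernstein's inequality gives $\|\alpha_j\|_{C^l(U)}\le C2^{jl}\|a\|_{C^1}$. Hence
$$\|\alpha_jb_j\|_{H^l(U)}\le C2^{j(l-r)}\varepsilon_j\|a\|_r\qquad(l=0,\ r+1).$$
By the standard summation lemma for series satisfying these two bounds [BCD11], $\sum_j\alpha_jb_j$ has $H^r$ norm at most $C\|a\|_r\|b\|_r$ after a cutoff in $U$.

For the remaining series, $|b_j(0)|\le C2^{j(d/2-r)}\varepsilon_j$. The dilation $x\mapsto tx$ multiplies the $L^2$ norm of derivatives of order $r$ by at most $t^{r-d/2}\le1$. Together with the uniform bound on $\alpha_j$, this gives
$$\|\alpha_j\|_{H^r(U)}\le C\|\nabla a^j\|_r\le C2^j\|a\|_r.$$
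The series $\sum_j\alpha_jb_j(0)$ therefore converges absolutely in $H^r(U)$, with the required bound, because $r>d/2+1$. This proves (C.2). $\square$
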